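\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,bm,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\newcommand{\fact}[4]{#2(#1,#3\,|\,#4)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\head}{\bm{r}^{\mathrm{head}}}
\newcommand{\tail}{\bm{r}^{\mathrm{tail}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]

\title{Full Expressiveness of Temporal Box Embeddings\\ using Indicator Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal knowledge graph records which relations hold between which entities
at which times, and an embedding model is fully expressive if it can represent
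every such graph exactly. Messner, Abboud, and Ceylan showed that the box
embedding model BoxTE is fully expressive in dimension
$\min(|\R||\T||\E|,|\R||\E|^2)$, where $\R$, $\E$, and $\T$ are the sets of
relations, entities, and time stamps. Their argument consists of two inductions,
each changing one fact at a time and then repairing the configuration. We prove
the same theorem with one explicit assignment of $0/1$ vectors, whose correctness
is read off a single inequality. The proof needs no induction, no case analysis,
and no earlier expressiveness result.
\end{abstract}

\section{Introduction}
\emph{Temporal knowledge graphs} (TKGs) store statements
$\fact{h}{r}{t}{\tau}$, each asserting that the entity $h$ is related by $r$ to
the entity $t$ at time $\tau$. \emph{Embedding models} predict the statements
missing from a TKG by fitting a geometric representation to the known ones. A
basic question about such a model is whether it is \emph{fully expressive}, i.e.,
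able to fit any data, and how many dimensions this requires.

For the box embedding model BoxTE, \citet{BoxTE} showed that
$\min(|\R||\T||\E|,|\R||\E|^2)$ dimensions suffice. They treat the two bounds
separately. For the first, they start with all facts true and falsify them one by
one, using a five-step update. For the second, they start from a re-indexed
version of the inductive construction for the static model BoxE \citep{BoxE}, and
make facts true one by one, using a different update. Each update requires a case
analysis, over true and false facts and over heads and tails, to confirm that no
other fact has changed.

In this paper, we obtain both bounds from one direct construction. The key
observation is that a single dimension of BoxTE can reject any prescribed
\emph{Cartesian product} of relations, heads, tails, and time stamps, while
accepting all other facts. It is therefore enough to write the false facts as a
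union of such products, and grouping them by three of their four arguments does
this. The two bounds correspond to two choices of the remaining argument.

\section{Temporal Knowledge Graphs and Expressiveness}
Fix finite, non-empty sets $\E$ of \emph{entities}, $\R$ of \emph{relations}, and
$\T$ of \emph{time stamps}. We identify the \emph{fact} $\fact{h}{r}{t}{\tau}$
with the tuple $(r,h,t,\tau)\in\R\times\E\times\E\times\T$, and call $h$ its
\emph{head} and $t$ its \emph{tail}; the two may coincide. A TKG is a set $\G$ of
facts, and $\overline{\G}$ is the set of all other facts.

A \emph{configuration} of a model is a choice of its parameters. It
\emph{represents} $\G$ if it makes every fact of $\G$ true and every fact of
$\overline{\G}$ false. The model is \emph{fully expressive} in dimension $d$ if
every TKG is represented by some $d$-dimensional configuration. This is
equivalent to correctly classifying any two disjoint sets of true and false
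facts, since one can take $\G$ to be the first set.

\section{Related Work}
\noindent\textbf{Region-based models.}
The method of falsifying facts one at a time was used for BoxE by \citet{BoxE},
and later for BoxTE \citep{BoxTE} and ExpressivE \citep{ExpressivE}. The argument
of \citet{BoxTE} is the closest work to ours, and the only earlier proof for
BoxTE that we know. We keep two of its ideas, which go back to BoxE: dimensions
are indexed by partial facts, and a fact fails only by crossing an upper face of
its tail box. Among static models, octagon embeddings can also represent all
graphs \citep{Octagon}, and \citet{BoxLitE} translate finite interpretations
into configurations of BoxLitE, a variant of BoxE for ontologies. Neither model
has time stamps.

\smallskip
\noindent\textbf{Tensor factorization models.}
Explicit assignments are common for models that multiply their embeddings.
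\citet[Proposition~1]{SimplE} prove the bound $|\E||\R|$ for SimplE by letting
indicator vectors of the head and the relation select a coordinate, in which the
tail vector stores the truth value. One-hot vectors play a similar role for
TuckER \citep{TuckER} and its temporal extension \citep{TuckERT}. Our
construction is an additive counterpart of that of Kazemi and Poole: the product
of indicators is replaced by a sum that is compared with a box boundary.

\smallskip
\noindent\textbf{Boolean tensors and threshold functions.}
Both combinatorial ingredients of our proof are standard. The least number of
Cartesian products whose union is a given set of tuples is its \emph{Boolean
tensor rank} \citep[see][]{Miettinen}, and Lemma~\ref{lem:cover} is the usual
upper bound on this rank. Expressing a conjunction as a threshold on a sum goes
back to \citet{MP}. Our contribution is to observe that these two facts give the
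whole theorem for BoxTE. No cited result is used in the proofs.

\section{The Temporal Box Embedding Model}
This section recalls BoxTE as defined by \citet{BoxTE}. The model has two
hyper-parameters, the dimension $d$ and an integer $k\geq 1$. A \emph{box} is a
product of $d$ closed intervals, and $\bm{v}(i)$ is the $i$th coordinate of a
vector $\bm{v}$.

\paragraph{Representation.}
A configuration consists of
\begin{itemize}
\item a \emph{base position} $\bm{e}_x\in\mathbb{R}^d$ and a \emph{bump}
      $\bm{b}_x\in\mathbb{R}^d$ for each entity $x$;
\item a matrix $\mathbf{K}^\tau\in\mathbb{R}^{k\times d}$ for each time stamp
      $\tau$;
\item boxes $\head,\tail\subseteq\mathbb{R}^d$ and a row vector
      $\bm{\alpha}^r\in\mathbb{R}^k$ for each relation $r$.
\end{itemize}

\paragraph{Semantics.}
The configuration makes $\fact{h}{r}{t}{\tau}$ true if
\begin{equation}\label{eq:sem}
\bm{e}_h+\bm{b}_t+\bm{\alpha}^r\mathbf{K}^\tau\in\head
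\qquad\text{and}\qquad
\bm{e}_t+\bm{b}_h+\bm{\alpha}^r\mathbf{K}^\tau\in\tail,
\end{equation}
and false otherwise. These two points are the \emph{final embeddings} of the head
and the tail, and $\bm{\alpha}^r\mathbf{K}^\tau$ is the \emph{time bump}. When
$k=1$ and $\bm{\alpha}^r=1$, the time bump is just the vector $\mathbf{K}^\tau$.
The model is trained with a distance-based score, but expressiveness refers to
\eqref{eq:sem}, here as in the original proof.

\section{Model Properties}

\subsection{Full expressiveness}
We prove the following result of \citet{BoxTE}, including their observation that
time bumps need not depend on the relation.

\begin{theorem}\label{thm:exp}
For every $k\geq 1$, BoxTE is fully expressive in dimension
$d=\min(|\R||\T||\E|,\,|\R||\E|^2)$. For $k=1$, this holds even if
$\bm{\alpha}^r=1$ for all $r\in\R$.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It spends one dimension on each
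\emph{block} of false facts, where a block is a possibly empty set
$R\times X\times Y\times T$ with $R\subseteq\R$, $X,Y\subseteq\E$, and
$T\subseteq\T$. In that dimension, the head, the tail, and the time stamp each
add $1$ to the final tail embedding if they lie in $X$, $Y$, and $T$,
respectively. The tail box ends at $2$ for relations in $R$, and at $3$ for the
others. Thus, exactly the facts of the block overshoot the box.

\begin{example}
Let $\E=\{u,v\}$, $\R=\{r\}$, $\T=\{\tau_1,\tau_2\}$, and
$\G=\{\fact{u}{r}{v}{\tau_1},\fact{v}{r}{u}{\tau_2}\}$. The head--tail pairs
$(u,u)$, $(u,v)$, $(v,u)$, $(v,v)$ are false at the time stamps in $\T$,
$\{\tau_2\}$, $\{\tau_1\}$, $\T$, respectively. These four blocks give
$\head=[0,3]^4$, $\tail=[0,2]^4$, and
\begin{align*}
\bm{b}_u&=(1,1,0,0), & \bm{e}_u&=(1,0,1,0), & \mathbf{K}^{\tau_1}&=(1,0,1,1),\\
\bm{b}_v&=(0,0,1,1), & \bm{e}_v&=(0,1,0,1), & \mathbf{K}^{\tau_2}&=(1,1,0,1).
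\end{align*}
The final tail embedding of $\fact{u}{r}{v}{\tau_1}$ is $(2,2,1,2)\in\tail$,
whereas that of $\fact{u}{r}{v}{\tau_2}$ is $(2,3,0,2)\notin\tail$.
\end{example}

\subsection{Further bounds}
Other choices of blocks give other bounds. The next two are not needed for
Theorem~\ref{thm:exp}, and are derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:more}
Every TKG $\G$ is represented by a BoxTE configuration of dimension
$|\E|^2|\T|$, and by one of dimension $|\G|+|\R||\T|$.
\end{corollary}

The second bound is much smaller for sparse graphs. With the statistics reported
by \citet{BoxTE} for the benchmark ICEWS14, it equals $174{,}680$, while the
bound of Theorem~\ref{thm:exp} is about $6\cdot 10^8$.

\section{Summary and Outlook}
We derived the full expressiveness of BoxTE from a single assignment of
indicator vectors, in which each dimension rejects one block of false facts. The
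dimension needed for a TKG is therefore at most the number of blocks needed to
form its complement. The construction leaves the head boxes, the lower faces of
the tail boxes, and the relation scalars idle, and it would be interesting to
know how many dimensions they can save.

\appendix
\section{Proof of Theorem~\ref{thm:exp}}\label{app:main}
We must represent an arbitrary TKG $\G$ in dimension
$\min(|\R||\T||\E|,|\R||\E|^2)$. This is achieved by the following lemmas, the
second applied to $\F=\overline{\G}$.

\begin{lemma}\label{lem:blocks}
If $\overline{\G}$ is a union of $d$ blocks, then $\G$ is represented by a
$d$-dimensional BoxTE configuration with $k=1$ and $\bm{\alpha}^r=1$ for all
$r\in\R$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Every set $\F$ of facts is a union of $|\R||\T||\E|$ blocks, and also a union of
$|\R||\E|^2$ blocks.
\end{lemma}

For $k>1$, pad each $\bm{\alpha}^r$ with zeros and each $\mathbf{K}^\tau$ with
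zero rows, which leaves all time bumps unchanged.

\subsection{Proof of Lemma~\ref{lem:blocks}}
Let the blocks be $B_i=R_i\times X_i\times Y_i\times T_i$ for $1\leq i\leq d$,
and let $\ind{P}$ be $1$ if $P$ holds and $0$ otherwise. For all $x\in\E$,
$\tau\in\T$, and $r\in\R$, set
\begin{gather*}
\bm{b}_x(i)=\ind{x\in X_i},\qquad
\bm{e}_x(i)=\ind{x\in Y_i},\qquad
\mathbf{K}^\tau(i)=\ind{\tau\in T_i},\\
\head=[0,3]^d,\qquad
\tail=\prod_{i=1}^d\bigl[\,0,\;3-\ind{r\in R_i}\,\bigr].
\end{gather*}
Both final embeddings in \eqref{eq:sem} are sums of three $0/1$ vectors, and so
lie in $[0,3]^d$. Hence, $\fact{h}{r}{t}{\tau}$ is false if and only if its final
tail embedding exceeds an upper boundary of $\tail$, that is, if and only if
\[
\ind{h\in X_i}+\ind{t\in Y_i}+\ind{\tau\in T_i}\;>\;3-\ind{r\in R_i}
\]
for some $i$. This inequality holds exactly when all four indicators equal $1$,
that is, when $(r,h,t,\tau)\in B_i$. The set of false facts is therefore
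$B_1\cup\dots\cup B_d=\overline{\G}$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}
Grouping the facts of $\F$ by all arguments except the tail, or by all arguments
except the time stamp, gives
\begin{align*}
\F&=\bigcup_{(r,h,\tau)\in\R\times\E\times\T}
   \{r\}\times\{h\}\times\{t:(r,h,t,\tau)\in\F\}\times\{\tau\}\\
  &=\bigcup_{(r,h,t)\in\R\times\E\times\E}
   \{r\}\times\{h\}\times\{t\}\times\{\tau:(r,h,t,\tau)\in\F\}.
\end{align*}
These are unions of $|\R||\T||\E|$ and $|\R||\E|^2$ blocks, respectively. \qed

\section{Proof of Corollary~\ref{cor:more}}\label{app:cor}
By Lemma~\ref{lem:blocks}, and since empty blocks can be added, it suffices to
write $\overline{\G}$ as a union of at most the stated number of blocks. Grouping
its facts by all arguments except the relation gives $|\E|^2|\T|$ blocks.

For the second bound, call $(r,h,\tau)$ \emph{active} if
$\fact{h}{r}{t}{\tau}\in\G$ for some $t$. There are at most $|\G|$ active
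triples, and the facts of $\overline{\G}$ with a given active triple form one
block, as in Lemma~\ref{lem:cover}. The remaining facts of $\overline{\G}$ form
the union of the $|\R||\T|$ blocks
$\{r\}\times\{h:(r,h,\tau)\text{ is not active}\}\times\E\times\{\tau\}$. \qed

\end{document}
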